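# SUPERLINEAR BLACK-BOX MINIMIZATION OF CONVEX FUNCTIONS AT ALMOST EVERY REGULAR TILT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f(x)-v\cdot x$ from values and subgradients, where $f:\mathbb R^n\to\mathbb R$ is an arbitrary convex function. Let $m$ be the dimension of the subdifferential at the solution. Call the tilt $v$ regular if the Hessian of the conjugate of $f$ at $v$ has its largest possible rank, $n-m$. We give a randomized method, based on piecewise-quadratic models, which for almost every regular tilt almost surely reaches accuracy $\varepsilon$ within $(2+o(1))(m+1)\log(1/\varepsilon)/\log\log(1/\varepsilon)$ oracle calls. If $f$ is a finite convex semialgebraic function of a $C^{1,1}$ map, then almost every tilt with bounded level sets is regular, and the factor 2 can be removed. For every $m<n$, the resulting constant $m+1$ is optimal among all randomized methods. Without regularity, a linear rate can be the best possible for almost every tilt in an open set. The superlinear bounds are asymptotic, with $f$ and $v$ fixed.

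**Key words.** nondifferentiable optimization, quadratic model, superlinear convergence, oracle complexity

**AMS subject classifications.** 90C25, 65K05, 68Q25

## 1. Introduction.

Consider the family of problems
$$\min\{\,f_v(x)=f(x)-v\cdot x \;:\; x\in\mathbb R^n\,\},$$
where $f:\mathbb R^n\to\mathbb R$ is convex. The *tilt* $v$ ranges over $\Omega=\operatorname{int}\operatorname{dom}f^*$, where $f^*$ is the conjugate; these are the tilts for which $f_v$ has bounded level sets. An oracle returns $f_v(x)$ and one subgradient, whose choice may depend on the past. We denote by $N(\varepsilon)$ the number of calls up to the first point with $f_v(x)\le\min f_v+\varepsilon$. Arithmetic is exact, $|\cdot|$ is the Euclidean or operator norm, $B$ is the unit ball, logarithms are binary, and
$$\Lambda(\varepsilon)=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

In the worst case, order $n\log(1/\varepsilon)$ calls are needed [16]. Doing better than this linear rate is an old goal of nondifferentiable optimization [15]. As a step toward it, Astorino, Frangioni, Gaudioso, and Gorgone [1] proposed a piecewise-quadratic model whose curvature is fitted to first-order data and which may overestimate $f$. They proved convergence, without a rate, and suggested that richer curvature terms could be effective. Their setting is that of a general convex function, with no smooth pieces and no Hessian oracle. We ask how fast such models can be in that generality.

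The known fast methods use additional structure. The $\mathcal{VU}$-theory of [11] leads to superlinear convergence of the serious steps along a smooth primal-dual track [14]. The bundle-Newton method [13] uses Hessians and is superlinear under smoothness assumptions. Lewis and Wylie [12], and Gebken and Ulbrich [7], obtain local superlinear convergence in oracle calls for finite maxima of smooth functions, from second or higher derivatives of the pieces. Charisopoulos and Davis [4] use only subgradients, but require a sharp minimum and the optimal value. Under quadratic growth, first-order methods are known to converge nearly linearly in the presence of a smooth active manifold [5], and linearly for finitely many pieces with Lipschitz gradients [10].

We replace structural assumptions by a condition on the tilt. Generic tilts are a familiar source of smooth structure in semialgebraic problems [3], but a general convex function has no such structure to reveal. What remains is the theorem of Alexandrov and Mignot [17, Chapters 12–13]: for almost every $v\in\Omega$, the minimizer $x_v$ is unique and
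$$\partial f^*(v+\xi)\subseteq x_v+S_v\xi+o(|\xi|)B \tag{1.1}$$
with $S_v$ symmetric and positive semidefinite. For such $v$, put
$$V=\operatorname{span}(\partial f(x_v)-v),\qquad m=\dim V .$$
Moving $v$ inside $\partial f(x_v)$ leaves $x_v$ optimal, so $V\subseteq\ker S_v$. We call $\dim\ker S_v-m$ the *defect* of $v$, and we call $v$ *regular* if (1.1) holds and the defect is zero.

We call the convex function $f$ *composite* if $f=\psi\circ G$, where $\psi$ is finite, convex, and semialgebraic, and $G$ has a locally Lipschitz Jacobian. This covers convex finite maxima of $C^{1,1}$ functions, convex maximum eigenvalue functions of $C^{1,1}$ symmetric matrix maps, and their sums.

Our results are the following.

- For every convex $f$ and almost every regular tilt, a randomized method that is given only the oracle achieves $N(\varepsilon)\le(2+o(1))(m+1)\Lambda(\varepsilon)$ almost surely (Theorem 3.4).
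- If $f$ is composite, almost every $v\in\Omega$ is regular. Changing one parameter of the method then gives $N(\varepsilon)\le(1+o(1))(m+1)\Lambda(\varepsilon)$ almost surely, for almost every $v\in\Omega$ (Theorem 3.4).
- For each $m<n$, no randomized method improves the last bound, even on maxima of $m+1$ convex $C^{1,1}$ functions (Theorem 4.1).
- For each positive defect and each compatible $m$, no method guarantees better than a linear rate almost everywhere (Theorem 4.2).

Thus the optimal error after $k$ calls on composite problems with $m<n$ is $k^{-(1+o(1))k/(m+1)}$ in the almost-everywhere sense. Rates of the form $k^{-ck}$ are known for quasi-Newton methods on smooth strongly convex functions with Lipschitz Hessians [18]. Here they hold at kinks, with no continuity of any Hessian.

The reason is that a convex function has only a finite amount of irregularity to distribute over all scales. Along the kink, this follows from a square-function estimate in the tradition of Stein and Zygmund [19] and Dorronsoro [6]. Across the kink, it follows from monotonicity of difference quotients. At most scales, $m+1$ randomized cuts therefore determine an accurate Newton step.

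Section 2 develops the model. Section 3 describes and analyzes the algorithm. Section 4 proves the lower bounds, and section 5 lists what remains open.

## 2. The piecewise-quadratic model.

### 2.1. Regular tilts.

**Lemma 2.1.** *If $f$ is composite, then almost every $v\in\Omega$ is regular.*

*Proof.* By semialgebraic choice [2], finitely many semialgebraic selections of $\partial\psi$ affinely span $\partial\psi(z)$ at every $z$. They are $C^1$ on the cells of a finite decomposition. Moreover, $\partial f(x)=\nabla G(x)^T\partial\psi(G(x))$. Hence $\mathbb R^n$ is a countable union of sets $A$, on each of which some Lipschitz maps $g_0,\dots,g_m$ form an affine basis of $\operatorname{aff}\partial f(x)$.

Let $\Omega_A$ be the set of tilts satisfying (1.1) with $x_v\in A$. Almost every point $v$ of $\Omega_A$ is a point of outer density one. For such $v$ and $\xi\in\ker S_v$, there are $v_t=v+t\xi+o(t)$ in $\Omega_A$, and (1.1) gives $x_{v_t}=x_v+o(t)$. Now $v_t$ is an affine combination of the $g_i(x_{v_t})$. Its coefficients stay bounded because the $g_i(x_v)$ are affinely independent. Thus $v_t$ is within $o(t)$ of $v+V$, and $\xi\in V$. □

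For a map $\Gamma:\mathbb R^d\to\mathbb R^d$, define
$$\beta_\Gamma(u,r)^2=\min_{H\in\mathbb R^{d\times d}}\ r^{-2}\operatorname*{avg}_{|h|\le r}|\Gamma(u+h)-\Gamma(u)-Hh|^2 ,$$
where avg is the Lebesgue average. The next lemma is a form of the classical estimates in [6, 19], and we include its proof.

**Lemma 2.2.** *If $L:\mathbb R^d\to\mathbb R$ is convex, then $\sum_{i\ge0}\beta_{\nabla L}(u,2^{-i})^2<\infty$ for almost every $u$.*

*Proof.* First let $\Gamma$ be Lipschitz with compact support. Take for $H$ the Gaussian average of its Jacobian at scale $r$. For $|h|\le r$, the map $u\mapsto\Gamma(u+h)-\Gamma(u)-Hh$ is then obtained from $\Gamma$ by the Fourier multiplier
$$e^{\mathrm i\xi\cdot h}-1-\mathrm i(\xi\cdot h)e^{-r^2|\xi|^2},$$
whose modulus is at most $3\min\{r^2|\xi|^2,1\}$. Over dyadic $r$ we have $\sum_r r^{-2}\min\{r^4|\xi|^4,1\}\le C|\xi|^2$. Plancherel's theorem gives
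$$\int\sum_r\beta_\Gamma(u,r)^2\,du\le C\int|\nabla\Gamma|^2<\infty .$$

Next fix an integer $R$. Let $E$ consist of the points $u\in RB$ at which $L$ is differentiable and $|g-\nabla L(u)|\le R|u'-u|$ for all $|u'|\le R+1$ and $g\in\partial L(u')$. By the Alexandrov–Mignot theorem, these sets cover almost all of $\mathbb R^d$ as $R$ varies.

Extend $\nabla L|_E$ to a compactly supported Lipschitz map $\Gamma$. Then $|\nabla L-\Gamma|\le C\operatorname{dist}(\cdot,E)$ almost everywhere on $(R+1)B$. For $u\in E$ and $r\le1$ this gives
$$\beta_{\nabla L}(u,r)^2\le2\beta_\Gamma(u,r)^2+Cr^{-2}\operatorname*{avg}_{|u'-u|\le r}\operatorname{dist}(u',E)^2 .$$
Sum the last term over dyadic $r\le1$ and integrate over $u\in\overline E$. By Fubini's theorem the result is at most
$$C\int_{(R+1)B}\ \sum_{r\ge\operatorname{dist}(u',E)}r^{-2}\operatorname{dist}(u',E)^2\,du'<\infty.\qquad\square$$

A *splitting* is a partition of the coordinates, written $x=(u,y)\in\mathbb R^d\times\mathbb R^m$, where either factor may be trivial. It is *admissible* for $v$ if projection on $y$ maps $V$ bijectively onto $\mathbb R^m$. Write $v=(v_u,p)$ and $x_v=(u_v,y_v)$. Define
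$$L(u)=\min_y\{f(u,y)-p\cdot y\},$$
and let $w(u)$ be the minimizer of least norm. The function $L$ is a coordinate version of the $\mathcal U$-Lagrangian of [11]. Since $v\in\Omega$, it is finite and convex, and $w$ is locally bounded. Put
$$\Delta(u,\eta)=f(u,w(u)+2\eta)-2f(u,w(u)+\eta)+f(u,w(u))\ \ge0 .$$
For $\theta\in\{1,1/2\}$, define
$$\beta(r)=\beta_{\nabla L}(u_v,r),\qquad \tau(r,\delta)=\operatorname*{avg}_{|u-u_v|\le4r}\ \operatorname*{avg}_{|\eta|\le2\delta}\big(\Delta(u,\eta)/\delta\big)^\theta .$$

**Lemma 2.3.** *Let $\theta=1$, or let $\theta=1/2$ and $f$ be composite. Let $(r_i,\delta_i)\to0$ be a positive sequence in which the $\delta_i$ are powers of two, each repeated a bounded number of times. For almost every regular $v$ and every admissible splitting:*

1. *$v\in\operatorname{ri}\partial f(x_v)$;*
2. *$\partial L$ is differentiable at $u_v$, with a positive definite derivative $H_*$;*
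3. *$\sum_{i\ge0}\beta(2^{-i})^2<\infty$;*
4. *$\sum_i\tau(r_i,\delta_i)<\infty$.*

*Proof.* Fix one of the finitely many splittings, and let $\mathcal R$ be the set of regular tilts for which it is admissible. If $v\in\mathcal R$, no nonzero vector $(h,0)$ lies in $\ker S_v=V$. The block $(S_v)_{uu}$ is therefore positive definite.

By (1.1), the map $\Psi(v)=(u_v,p)$ has an invertible derivative at each point of $\mathcal R$. Hence each $v\in\mathcal R$ has an integer $R$ such that $|\Psi(v')-\Psi(v)|\ge|v'-v|/R$ for all $v'\in\mathcal R$ within distance $1/R$. It follows that $\mathcal R$ is a countable union of sets on which $\Psi$ has a Lipschitz inverse, so preimages of null sets are null.

The exceptional sets of pairs $(u_v,p)$ below are Borel sets or projections of Borel sets, hence measurable. It suffices to show that their sections in one of the two variables are null.

For item 1, admissibility makes $v\in\operatorname{ri}\partial f(x_v)$ equivalent to $p\in\operatorname{int}\partial_yf(u_v,y_v)$, and this interior is nonempty. For fixed $u$, the sets $\partial_yf(u,y)$ have disjoint interiors. Only countably many have nonempty interior, and their boundaries are null. (Compare Larman's theorem [9].)

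For items 2 and 3, fix $p$ and apply the Alexandrov–Mignot theorem and Lemma 2.2 to $L$. If $g\in\partial L(u)$, then $(u,w(u))\in\partial f^*(g,p)$. Hence (1.1) gives $(S_v)_{uu}H_*=I$.

For item 4, fix $p$. We claim that, uniformly for bounded $u$ and $|e|\le2$,
$$\sum_{\delta\le1\text{ dyadic}}\big(\Delta(u,\delta e)/\delta\big)^\theta\le C. \tag{2.1}$$
Given (2.1), Fubini's theorem shows that $\sum_i\tau(r_i,\delta_i)$ is a locally integrable function of the center $u_v$, which proves item 4.

Let $Q(\delta)=[f(u,w(u)+\delta e)-f(u,w(u))]/\delta$. Then $\Delta(u,\delta e)/\delta=2(Q(2\delta)-Q(\delta))$. For $\theta=1$ the sum telescopes, and $Q$ is bounded by a local Lipschitz constant.

Now let $f=\psi\circ G$. Taylor's formula gives $\Delta(u,\delta e)/\delta\le D(\delta)+C\delta$, where
$$D(\delta)=[\psi(z+2\delta z')-2\psi(z+\delta z')+\psi(z)]/\delta$$
and $(z,z')$ lies in a fixed ball. As before, $D\ge0$ has a uniformly bounded dyadic sum.

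The sets $\{\delta\in(0,1]:D(\delta)\ge t\}$ form a semialgebraic family, so they have a bounded number of components. Let $R(t)\ge1$ be the supremum of $\delta_2/\delta_1$ over all intervals $[\delta_1,\delta_2]$ in these sets, as $(z,z')$ varies. Each interval contains at most $C/t$ dyadic points, so $R(t)$ is finite. It is monotone and semialgebraic, and therefore $R(t)\le Ct^{-C}$ on $(0,1]$ [2]. Thus $D(\delta)\ge t$ for at most $C\log(2/t)$ dyadic $\delta$. Grouping the terms by size bounds $\sum D(\delta)^{1/2}$, and (2.1) follows. □

### 2.2. Probes and the master problem.

A *probe* has as input a point $u\in\mathbb R^d$, an affine map $\omega:\mathbb R^d\to\mathbb R^m$, and numbers $\delta>0$ and $\kappa\ge4$. If $m=0$, it is a single call at $u$. Otherwise, for $i=0,\dots,m$, it calls the oracle at
$$(u,y_i),\qquad y_i=\omega(u)+\delta(z_i+\zeta_i/\kappa).$$
Here $\zeta_i$ is a fresh uniform point of the unit ball. The call produces an affine cut $l_i$ with gradient $(g_i,p_i)$. The unit vector $z_0$ is arbitrary, and for $i\ge1$ the unit vector $z_i$ is chosen so that
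$$z_i\cdot p_0=\dots=z_i\cdot p_{i-1}\le0. \tag{2.2}$$
This imposes at most $m-1$ linear equations and a choice of sign.

Given a positive definite $H$, the pieces of the model are
$$q_i(u',y')=l_i(u',y')+\tfrac12(u'-u)\cdot H(u'-u).$$
As in [1], they need not minorize the objective. As in [12], we minimize on the set where all the linear parts agree. The master problem is
$$\min_{u',y',t}\{\,t\;:\;t=q_i(u',y'),\ i=0,\dots,m\,\}. \tag{2.3}$$
If the $p_i$ are affinely independent, that set is the graph of an affine map $\omega_+$, which we call the *ridge*. There are then unique real $\lambda_i$ with $\sum\lambda_i=1$ and $\sum\lambda_ip_i=0$. The solution of (2.3) has $u$-component
$$u_+=u-H^{-1}\bar g,\qquad \bar g=\sum_i\lambda_ig_i. \tag{2.4}$$

For the analysis, fix $v$ and an admissible splitting satisfying the conclusions of Lemma 2.3. Translate $x_v$ to the origin and put $F=f_v-\min f_v$. From now on $L(u)=\min_yF(u,y)$, which changes $L$ only by an affine function. We regard the $l_i$ as cuts of $F$. Positive constants $c,C$ may depend on $f$ and $v$.

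By admissibility, $V^\perp=\{(u,Wu)\}$ and $V=\{(-W^Tp,p)\}$ for a matrix $W$. Item 1 of Lemma 2.3 gives $F(u,y)\ge c|y-Wu|$. Item 2 gives $c|u|^2\le L(u)\le C|u|^2$ near zero. Also $L(u)\le F(u,y)\le L(u)+C|y-w(u)|$ locally. Consequently, near the origin,
$$|w(u)-Wu|\le C|u|^2,\qquad c\big(|u|^2+|y-Wu|\big)\le F(u,y)\le C\big(|u|^2+|y-Wu|\big). \tag{2.5}$$

Given $s>0$ and a matrix $\bar H$, call a probe *good* if the following hold.

- (G1) At the $2d$ points $u'=u\pm se_l$, where the $e_l$ are the coordinate vectors, $L$ is differentiable and $|\nabla L(u')-\bar Hu'|\le s$.
- (G2) $\Delta(u,y_i-w(u))\le s^2$ for all $i$.
- (G3) The fraction of the ball $2\delta B$ on which $\Delta(u,\cdot)>s^2$ is less than $(2\kappa)^{-m}$.

The next lemma shows that a good probe recovers the reduced gradient, even though some $\lambda_i$ may be negative.

**Lemma 2.4.** *Let $\kappa$ be sufficiently large and $\delta$ sufficiently small. Suppose that*
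$$s\le r,\quad \kappa r^2\le\delta,\quad |u|\le3r,\quad |\omega(u)-Wu|\le\delta/\sqrt\kappa,\quad |\bar H|\le|H_*|+1 .$$
*Then $|y_i-w(u)|\le2\delta$ and the $p_i$ are affinely independent. If the probe is good, then*
$$|\bar g-\bar Hu|\le Cs,\qquad |\omega_+(u')-Wu'|\le Cr^2\quad\text{for }|u'|\le r .$$

*Proof.* Suppose $|z|=1$ and $|\eta-\delta z|\le2\delta/\sqrt\kappa$. Any subgradient $(g,p)$ at $(u,w(u)+\eta)$ is bounded, and by (2.5) it satisfies
$$p\cdot\eta\ge F(u,w(u)+\eta)-L(u)\ge c\delta-Cr^2 .$$
For large $\kappa$ this implies
$$p\cdot z\ge c. \tag{2.6}$$
The hypotheses and (2.5) give $|y_i-w(u)-\delta z_i|\le2\delta/\sqrt\kappa$. By (2.2) and (2.6), each $p_i$ is at distance at least $c$ from the affine hull of its predecessors. The matrix with columns $p_i-p_0$ therefore has a bounded inverse, and the $\lambda_i$ are bounded.

Now let the probe be good, and put $x^\circ=(u,w(u))$. A cut $l$ taken at $(u,w(u)+\eta)$ lies below $F$ at $(u,w(u)+2\eta)$. Since $l$ is affine, this gives
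$$0\le F(x^\circ)-l(x^\circ)\le\Delta(u,\eta). \tag{2.7}$$
For every unit vector $z$, (G3) provides $\eta$ with $|\eta-\delta z|\le\delta/\kappa$ and $\Delta(u,\eta)\le s^2$. A cut at that point satisfies (2.6) and (2.7). Hence
$$F(u,w(u)+\eta')\ge L(u)-s^2+c|\eta'|\qquad\text{for all }\eta'. \tag{2.8}$$

Fix $l$, and put $w^\pm=w(u\pm se_l)$ and $x^\pm=(u\pm se_l,w^\pm)$. Both difference quotients of $L$ between $u$ and $u\pm se_l$ lie between the partial derivatives at $u\pm se_l$. By (G1),
$$L(u\pm se_l)=L(u)\pm s(\bar Hu)_l+O(s^2). \tag{2.9}$$
By convexity, $F\le L(u)+O(s^2)$ at the midpoint of $x^+$ and $x^-$. Then (2.8) yields $w^++w^--2w(u)=O(s^2)$.

The linearization errors $\alpha_i=F-l_i$ are nonnegative, and $\alpha_i(x^\circ)\le s^2$ by (G2) and (2.7). Furthermore,
$$\alpha_i(x^+)+\alpha_i(x^-)-2\alpha_i(x^\circ)=O(s^2)-p_i\cdot(w^++w^--2w(u))=O(s^2).$$
Thus $\alpha_i(x^+)=O(s^2)$. The affine function $\sum\lambda_il_i$ does not depend on $y$, and it agrees with $F$ up to $O(s^2)$ at both $x^+$ and $x^\circ$. Comparing with (2.9) gives $s\bar g_l=s(\bar Hu)_l+O(s^2)$, which is the first estimate.

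Finally, $|l_i(x^\circ)|\le Cr^2$, while $l_i\le F\le Cr^2$ at $x^\circ+r(h,Wh)$ for all $|h|\le1$. Hence $|g_i+W^Tp_i|\le Cr$. With (2.5), this gives $l_i(u',Wu')=O(r^2)$ for $|u'|\le r$. The ridge equations then read $(p_i-p_0)\cdot(\omega_+(u')-Wu')=O(r^2)$, and the second estimate follows. □

## 3. The algorithm.

The algorithm never tests whether a probe is good. It takes a batch of model steps and passes the result to a procedure that encloses a level set. That procedure is always correct, and it is cheap when the batch was accurate.

Put $Z_t=\{x:F(x)\le t\}$, $a=1/((n+1)\sqrt n)$, and $A=1+1/a$. An ellipsoid $E=\bar x+TB$ is a *$t$-frame* if
$$Z_t\subseteq E,\qquad \bar x+aTB\subseteq Z_{At}.$$
Section 3.1 gives a procedure $\mathrm{Round}(E_0,t)$ that computes a $t$-frame from any ellipsoid $E_0$.

The only parameter is $\theta\in\{1,1/2\}$. A *main iteration* has an integer label $j\ge1$. Let $\kappa$ be the least power of two not smaller than $\max\{4,\log j\}$, and set
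$$b=\max\Big\{2,\Big\lfloor\frac{\log j}{4\theta}-\sqrt{\log j}\Big\rfloor\Big\},\qquad\gamma=2^{-b},\qquad K=\kappa^2,\qquad j'=j+Kb,$$
$$r_k=\kappa2^{-j}\gamma^k,\qquad\delta_k=\kappa r_k^2/\gamma^2,\qquad s_k=\gamma r_k/\kappa .$$
Initially $j=1$ and $E=\mathrm{Round}(B,1/4)$.

**Step 1.** Let $\hat U$ be the span of the principal semiaxes of $E$ that are longer than $2^{-3j/2}$, and let $d=\dim\hat U$. Choose the $u$-coordinates to maximize the absolute $d\times d$ minor of an orthonormal basis of $\hat U$. Let $\hat u_0$ be the $u$-component of the center $\bar x$ of $E$. Let $\omega_0$ be the affine map with graph $\bar x+\hat U$.

**Step 2.** Draw $u^0$ uniformly from $\hat u_0+r_0B$, and put $u^l=u^0+r_0e_l$ for $l=1,\dots,d$. Probe each of $u^0,\dots,u^d$ with $(\omega_0,\delta_0,\kappa)$, obtaining $\bar g^0,\dots,\bar g^d$. Let $H$ be the symmetric part of the matrix with columns $(\bar g^l-\bar g^0)/r_0$.

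**Step 3.** For $k=0,\dots,K-1$, draw $u$ uniformly from $\hat u_k+r_kB$ and probe it with $(\omega_k,\delta_k,\kappa)$. Solve (2.3), and set $\hat u_{k+1}=u_+$ and $\omega_{k+1}=\omega_+$. Afterward put
$$E'=\{(u,y):4^{j'}|u-\hat u_K|^2+16^{j'}|y-\omega_K(u)|^2\le1\}.$$

**Step 4.** Run $\mathrm{Round}(E,4^{-j'})$ and $\mathrm{Round}(E',4^{-j'})$, alternating their calls, until one finishes. Replace $E$ by its output and $j$ by $j'$, and return to Step 1.

If a probe gives affinely dependent $p_i$, or if $H$ is not positive definite, the algorithm goes directly to Step 4 with $E'=E$.

### 3.1. Computing frames.

Write $E_0[R]$ for the dilation of $E_0$ by a factor $R$ about its center. We use the shallow-cut ellipsoid update [8, section 3.3]. Given $E=\bar x+TB$ and a halfspace whose boundary meets $E[1/(n+1)]$, it encloses their intersection in an ellipsoid whose volume is smaller by a factor depending only on $n$.

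The procedure $\mathrm{Round}(E_0,t)$ performs a run for each $M=1,2,4,\dots$, starting from $E=E_0[2^M]$. Each pass of a run calls the oracle at $\bar x$ and at the $2n$ points $\bar x\pm Te_i/(n+1)$. Let $\varphi$ be the least value seen in the run.

- If one of the $2n$ points has value above $\varphi+t$, update $E$ with the subgradient halfspace through that point.
- Otherwise end the run, and return $E$ if $E\subset\operatorname{int}E_0[2^M]$.

A run is abandoned if $\operatorname{vol}E<2^{-nM}\operatorname{vol}E_0$. Below, $C_n$ denotes constants depending only on $n$.

**Lemma 3.1.** *For every $v\in\Omega$, the procedure returns a $t$-frame and queries a point of $Z_{At}$. If $R\ge2$, $Z_t\subseteq E_0[R]$, and $\operatorname{vol}Z_t\ge R^{-n}\operatorname{vol}E_0$, then it makes at most $C_n\log R$ calls.*

*Proof.* Only differences of values are used, so we may work with $F$. A run makes at most $C_nM$ calls and maintains
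$$Z_{\varphi+t}\cap E_0[2^M]\subseteq E .$$
If it ends without being abandoned, then $F\le\varphi+t$ on the convex hull of the $2n$ points, which contains $E[a]$.

Suppose that at this moment $E$ contains a minimizer $x^*$. Then $\bar x-a(x^*-\bar x)\in E[a]$, and convexity gives $(1+a)\varphi\le(1+a)F(\bar x)\le\varphi+t$. Hence $\varphi\le t/a$ and $E[a]\subseteq Z_{At}$.

If $E$ is returned, the convex set $Z_{\varphi+t}$ contains $\bar x$ and misses the boundary of $E_0[2^M]$. It therefore lies in $E$. In particular $x^*\in Z_t\subseteq E$, so $E$ is a $t$-frame, and its center has been queried.

Finally let $2^M\ge C_nR$. Then $Z_t\subseteq E$ throughout the run, so the run is not abandoned. At its end,
$$E[a]\subseteq Z_{At}\subseteq x^*+A(Z_t-x^*)\subseteq E_0[2AR].$$
For $C_n$ large enough, $E$ is therefore returned. Summing over $M$ gives the bound. Some finite $R$ always exists, because $Z_t$ is bounded and has interior points. □

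If $E$ is a $t$-frame and $t'<t$, convexity shows that Lemma 3.1 applies to $(E,t')$ with $R=At/(at')$. Thus Step 4 never costs more than $C_nKb$ calls.

### 3.2. Analysis of the main iteration.

The labels $j$ and the numbers $r_k,\delta_k$ do not depend on the oracle. For $0\le k<K$, both $-\log r_k$ and $-\frac12\log\delta_k$ lie in $[j-O(\log j),j']$, whereas $j'-j$ has order $\log^3j$. For large $j$, only consecutive main iterations can therefore share a scale. Lemma 2.3 thus applies to the list of all pairs $(r_k,\delta_k)$.

In this subsection we fix $v$ satisfying its conclusions for every admissible splitting. The invariant of Step 3 is
$$|\hat u_k|\le r_k,\qquad|\omega_k(u)-Wu|\le\delta_k/\sqrt\kappa\quad\text{for }|u|\le3r_k. \tag{3.1}$$

**Lemma 3.2.** *For all large $j$, Step 1 finds $d=n-m$ and an admissible splitting, and (3.1) holds for $k=0$.*

*Proof.* Put $\rho=2^{-j}$. Let $P_\rho$ be the centered ellipsoid with semiaxes $\rho$ on $V^\perp$ and $\rho^2$ on $V$. By (2.5),
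$$cP_\rho\subseteq Z_{\rho^2}\subseteq CP_\rho. \tag{3.2}$$
The frame property gives $cP_\rho\subseteq TB\subseteq CP_\rho$ and $\bar x\in CP_\rho$. Hence $T$ has $n-m$ singular values of order $\rho$ and $m$ of order $\rho^2$. Each long axis makes an angle $O(\rho)$ with $V^\perp$, so $\hat U$ is within $O(\rho)$ of $V^\perp$.

The chosen minor is at least $\binom nd^{-1/2}$ in absolute value. For large $j$ the splitting is therefore admissible, and the linear part of $\omega_0$ is $W+O(\rho)$. It follows that $|\hat u_0|\le C\rho$ and that $|\omega_0(u)-Wu|\le C\kappa\rho^2$ for $|u|\le3r_0$. These bounds imply (3.1) once $\kappa$ is large. □

**Lemma 3.3.** *There are deterministic $\pi_j\ge0$, with finite sum over the labels, such that the following holds for all large $j$. With conditional probability at least*
$$1-\kappa^C\,j\,2^{-2\sqrt{\log j}}\,\pi_j$$
*given the past, the main iteration makes at most $(m+1)K+C\log j$ calls.*

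*Proof.* Let $H_r$ be the minimizing matrix in the definition of $\beta(r)$. It is a multiple of $\int_{rB}\nabla L(u)u^Tdu$. This matrix is symmetric, as one sees by differentiating the rotation-invariant integral $\int_{rB}L$ along rotations. Item 2 of Lemma 2.3 gives $H_r\to H_*$. Comparing the two fits on $(r/2)B$ gives $|H_r-H_{r/2}|\le C(\beta(r)+\beta(r/2))$.

Take $\bar H=H_{4r_0}$, and let $\Sigma_j$ be the sum of $\beta(r)^2$ over dyadic $r\in[4r_{K-1},4r_0]$. By the Cauchy–Schwarz inequality,
$$\operatorname*{avg}_{|u|\le4r_k}|\nabla L(u)-\bar Hu|^2\le CKb\,\Sigma_j\,r_k^2\qquad(0\le k<K). \tag{3.3}$$
Let $\pi_j$ be $\Sigma_j+\sum_{k<K}\tau(r_k,\delta_k)$, summed over the admissible splittings. Lemma 2.3 gives $\sum_j\pi_j<\infty$. Goodness of a probe at radius $r_k$ will refer to $\bar H$ and $s_k$.

*Good probes preserve (3.1).* If the probes of Step 2 are good, Lemma 2.4 gives $|H-\bar H|\le Cs_0/r_0=C\gamma/\kappa$. Thus $H$ is positive definite with a bounded inverse. Suppose that (3.1) holds at $k$ and that the next probe is good. By (2.4),
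$$|\hat u_{k+1}|\le|H^{-1}|\big(|H-\bar H|\,|u|+|\bar g-\bar Hu|\big)\le C\gamma r_k/\kappa\le r_{k+1}.$$
The error of the new ridge is at most $Cr_k^2=C\delta_{k+1}/\kappa$ on $r_kB$, which contains $3r_{k+1}B$. Hence (3.1) holds at $k+1$.

*Bad probes are rare.* Suppose that (3.1) holds at $k$ before the probed point $u$ is drawn. Then $u$ and each of $u\pm s_ke_l$ is uniform on a ball of radius $r_k$ inside $4r_kB$. This also holds for each $u^l$ of Step 2. By (3.3) and Markov's inequality, (G1) fails with probability at most $CKb\kappa^2\gamma^{-2}\Sigma_j$.

Let $\phi(u)$ be the fraction in (G3). Given everything before $\zeta_i$ is drawn, $y_i-w(u)$ is uniform on a ball of radius $\delta_k/\kappa$ inside $2\delta_kB$. Hence (G2) or (G3) fails with probability at most
$$(m+2)(2\kappa)^m\,\mathbb E\phi(u)\le C\kappa^m(\delta_k/s_k^2)^\theta\,\tau(r_k,\delta_k).$$
Now $\delta_k/s_k^2=\kappa^3\gamma^{-4}$ and $\gamma^{-2}\le\gamma^{-4\theta}\le j2^{-2\sqrt{\log j}}$. A union bound over the first bad probe shows that all probes are good with the stated probability.

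*The cost when all probes are good.* By (3.1) at $K$ and (3.2),
$$Z_{4^{-j'}}\subseteq E'[C\kappa^3\gamma^{-2}],\qquad\operatorname{vol}Z_{4^{-j'}}\ge c\operatorname{vol}E'.$$
Lemma 3.1 applies with $R=j^2$, so Step 4 costs $O(\log j)$ calls. Steps 2 and 3 cost $(m+1)(d+1+K)$ calls. □

### 3.3. Global convergence.

**Theorem 3.4.** *Let $f:\mathbb R^n\to\mathbb R$ be convex.*

1. *For every $v\in\Omega$ and either value of $\theta$, one has $N(\varepsilon)\le C_n\log(1/\varepsilon)+C$ for all $\varepsilon<1$, where $C$ depends on $f$ and $v$.*
2. *With $\theta=1$, for almost every regular $v$, almost surely*
$$\limsup_{\varepsilon\to0}N(\varepsilon)/\Lambda(\varepsilon)\le2\big(\dim\partial f(x_v)+1\big).$$
3. *If $f$ is composite and $\theta=1/2$, then for almost every $v\in\Omega$, almost surely*
$$\limsup_{\varepsilon\to0}N(\varepsilon)/\Lambda(\varepsilon)\le\dim\partial f(x_v)+1 .$$

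*Proof.* By Lemma 3.1, it suffices to reach the first label $J$ with $A4^{-J}\le\varepsilon$. Since $j'-j=O(\log^3j)$, we have $J=(\frac12+o(1))\log(1/\varepsilon)$. Every main iteration costs at most $C_nKb=C_n(j'-j)$ calls, which proves item 1.

Now let $v$ be as in section 3.2. The cost bound in Lemma 3.3 equals
$$(m+1+o(1))K=\big(4\theta(m+1)+o(1)\big)\frac{j'-j}{\log j}.$$
Its sum over the labels below $J$ is
$$\big(4\theta(m+1)+o(1)\big)J/\log J=\big(2\theta(m+1)+o(1)\big)\Lambda(\varepsilon).$$

Let $X_j\le CKb$ be the number of calls in excess of that bound. Lemma 3.3 gives, for the sum over large labels,
$$\mathbb E\sum_jX_j\frac{\log^2j}{j}\le\sum_j\kappa^C2^{-2\sqrt{\log j}}\pi_j<\infty .$$
Almost surely, then, $\sum_{j\le J}X_j=O(J/\log^2J)=o(\Lambda(\varepsilon))$. Items 2 and 3 now follow from Lemmas 2.3 and 2.1. □

At a sharp minimum, where $v\in\operatorname{int}\partial f(x_v)$, we have $d=0$, and the conclusions of Lemma 2.3 follow directly from (2.1). Item 2 therefore holds at *every* sharp minimum, with no knowledge of the optimal value. Item 3, applied to $f+|\cdot|^2/2$, bounds the cost of computing the proximal point of almost every center for a composite $f$.

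## 4. Lower bounds.

In this section a method is any measurable rule that chooses queries from $v$, the previous answers, and an independent random seed. We extend it arbitrarily to inconsistent answers. Auxiliary symbols are defined afresh.

### 4.1. Optimality of the constant.

**Theorem 4.1.** *Let $0\le m<n$. There is a nonempty open set $O\subset\mathbb R^n$ with the following property. For every method there is a maximum $f$ of $m+1$ convex $C^{1,1}$ functions such that $O\subseteq\Omega$, $\dim\partial f(x_v)=m$ on $O$, and, for almost every $v\in O$, almost surely*
$$\liminf_{\varepsilon\to0}N(\varepsilon)/\Lambda(\varepsilon)\ge m+1 .$$
*Here the oracle returns the value and gradient of the first active piece. It may also reveal the index of that piece, and its Hessian wherever this exists.*

*Proof.* We construct $f$ at random, so that resolving each scale requires a call to each piece.

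*Construction.* For $\ell\ge1$ put
$$M_\ell=\lceil\log(\ell+1)\rceil,\quad\mu_\ell=\frac1{2\sqrt\ell\,M_\ell},\quad Q_\ell=4\lceil\sqrt\ell\rceil M_\ell^4,\quad\rho_1=1,\quad\rho_{\ell+1}=\rho_\ell/Q_\ell .$$
Then $\sum\mu_\ell^2<\infty$ and $\log(1/\rho_J^2)=(1+o(1))J\log J$.

Partition $[0,1)$ into half-open *cells of level $\ell$*, of length $\rho_\ell$. For a cell $I$, let $\chi_I$ equal $1,-1,-1,1$ on its four quarters and zero elsewhere. Its first two primitives vanish outside $I$. Inside $I$, the absolute value of the first primitive is the distance to the nearest endpoint or midpoint.

Take independent $\xi_{i,I}$, uniform on $[-1,1]$, for $i=0,\dots,m$ and all cells $I$. Put $D(h)=(h-\frac12)(\frac32-h)$. Start from $h_{i,0}=1$ on $\mathbb R$, and on each cell $I$ of level $\ell$ set
$$h_{i,\ell}=h_{i,\ell-1}+\mu_\ell D(h_{i,\ell-1})\,\xi_{i,I}\,\chi_I. \tag{4.1}$$
The function $h_{i,\ell-1}$ is constant on $I$, and all values stay in $(\frac12,\frac32)$.

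Let $\varphi_{i,\ell}''=h_{i,\ell}$, with $\varphi_{i,\ell}(0)=\varphi_{i,\ell}'(0)=0$. These functions and their derivatives converge uniformly. The limit $\varphi_i$ has a derivative with difference quotients in $[\frac12,\frac32]$, and $\varphi_i'(1)=1$.

Choose affinely independent $p_0,\dots,p_m\in\mathbb R^m$. On $\mathbb R\times\mathbb R^m\times\mathbb R^{n-m-1}$ define
$$f(u,y,z)=\max_i\{\varphi_i(u)+p_i\cdot y+|z|^2/2\}.$$
Let $O$ consist of the tilts with $v_u\in(0,1)$ and $v_y=\sum\lambda_ip_i$, where $\sum\lambda_i=1$ and $\lambda:=\min_i\lambda_i>0$. Put $\Phi=\sum\lambda_i\varphi_i$ and $\Phi_\ell=\sum\lambda_i\varphi_{i,\ell}$. Minimization over $y$ makes all pieces active and replaces their maximum by their weighted average. Thus $\dim\partial f(x_v)=m$, the optimal $u^*$ solves $\Phi'(u^*)=v_u$, and
$$f_v(u,y,z)-\min f_v\ge|u-u^*|^2/4. \tag{4.2}$$

*Sensitive levels.* Let $I_\ell$ be the cell of level $\ell$ containing $u^*$. Call $\ell$ *sensitive* if both of the following hold.

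- (S1) $D(h_{i,\ell-1})\ge1/M_\ell$ on $I_\ell$ for every $i$.
- (S2) $I_{\ell+1}$ is at distance at least $\rho_\ell/M_\ell$ from the endpoints and midpoint of $I_\ell$.

For fixed $u$, (4.1) multiplies each of $h_{i,\ell-1}(u)-\frac12$ and $\frac32-h_{i,\ell-1}(u)$ by one plus a martingale difference bounded by $\mu_\ell\le\frac12$. Since $\sum\mu_\ell^2<\infty$, both products almost surely have positive limits.

At most a fraction $5/M_\ell$ of the subcells violate (S2), and the successive subcell indices of a uniform point are independent. By the strong law of large numbers, the violating levels have density zero at almost every point. The map $v_u\mapsto u^*$ is bi-Lipschitz. Hence, for almost every pair $(f,v)$, the sensitive levels have density one.

*Independence along the path.* Fix $v$. At the endpoints of cells of level $\ell+1$ we have $\Phi'=\Phi_\ell'$. Thus $I_{\ell+1}$ is determined by the variables attached to $I_1,\dots,I_\ell$. We may therefore generate $f$ from two independent uniform arrays $(\eta_{i,\ell})$ and $(\xi'_{i,I})$: put $\xi_{i,I_\ell}=\eta_{i,\ell}$, and use $\xi'$ on all other cells.

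An answer from piece $i$ at $(u,y,z)$ involves only the variables $\xi_{i,I}$ with $u\in I$. This includes $\varphi_i''(u)$ when it exists, since it then equals $\lim_\ell h_{i,\ell}(u)$. The *depth* of the query is $\sup\{\ell:u\in I_\ell\}$, or zero if $u\notin[0,1)$.

*Skipping levels is unlikely.* Fix $\nu\in(0,1/3)$ and put $N_J=\lfloor(1-3\nu)(m+1)J\rfloor$. Let $\mathcal E_J$ be the event that one of the first $N_J$ queries has depth at least $J$, while at most $\nu J$ levels up to $J$ are insensitive.

Call a level *complete* if every piece answers one of these queries at exactly that depth. At most $(1-3\nu)J$ levels are complete. On $\mathcal E_J$ there is thus a set $\mathcal L$ of at least $\nu J-1$ sensitive, incomplete levels in $(\nu J,J)$. For $\ell\in\mathcal L$, choose a missing piece $i(\ell)$, and let $k(\ell)$ be the index of the first query of depth greater than $\ell$.

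A *pattern* lists the answering pieces of the $N_J$ queries, the set $\mathcal L$, and the maps $i(\cdot)$ and $k(\cdot)$. Since $k(\cdot)$ is nondecreasing, the number of patterns is at most
$$(m+1)^{N_J}(m+2)^J2^{N_J+J}\le C_m^J .$$

Fix a pattern and $\ell\in\mathcal L$. Form an array from $\xi'$ by inserting the variables $\eta$ on $I_1,\dots,I_{\ell-1}$ for all pieces, and on $I_\ell$ for the pieces other than $i(\ell)$. Simulate the method with this array, answering with the pieces listed in the pattern whether or not they are active. Let $U_\ell$ be the $u$-coordinate of query $k(\ell)$ in the simulation. It depends neither on $\eta_{i(\ell),\ell}$ nor on later levels of $\eta$.

If the pattern actually occurs, the true and simulated answers agree before query $k(\ell)$. Indeed, those queries have depth at most $\ell$, and the ones answered by $i(\ell)$ have smaller depth. Hence the event
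$$\mathcal A_\ell=\{\ell\text{ is sensitive and }U_\ell\in I_{\ell+1}\}$$
occurs. This event is determined by the seed, by $\xi'$, and by the levels of $\eta$ up to $\ell$.

Condition on all of these except $\eta_{i(\ell),\ell}$. Then $\Phi_\ell'(U_\ell)$ is an affine function of that variable. By (S1) and (S2), $\mathcal A_\ell$ is possible only if the slope has modulus at least $\lambda\mu_\ell\rho_\ell/M_\ell^2$. It also requires $|\Phi_\ell'(U_\ell)-v_u|\le\frac32\rho_{\ell+1}$. Its conditional probability is therefore at most
$$\frac{3M_\ell^2}{2\lambda\mu_\ell Q_\ell}\le\frac1{\lambda M_\ell}. \tag{4.3}$$
Condition successively over $\ell\in\mathcal L$ and sum over the patterns. For large $J$ this gives
$$\mathbb P(\mathcal E_J)\le C_m^J\,(\lambda M_{\lceil\nu J\rceil})^{1-\nu J}. \tag{4.4}$$
The right-hand side is summable. Apply the Borel–Cantelli lemma and the density of sensitive levels. For almost every $v$, almost surely, none of the first $N_J$ queries has depth at least $J$ once $J$ is large.

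*Conclusion.* If $J$ is sensitive, (S2) and (4.2) show that every query of depth less than $J$ has error at least $\rho_{J+1}^2/4$. Let $J$ be the largest sensitive level for which this exceeds $\varepsilon$. Since sensitive levels have density one, $J=(1+o(1))\Lambda(\varepsilon)$. Also $N(\varepsilon)>N_J$. Let $\nu\to0$ along a sequence. By Fubini's theorem, almost every realization of $f$ has the stated property. □

### 4.2. Tilts with positive defect.

**Theorem 4.2.** *Let $m\ge0$, $\sigma\ge1$, and $m+\sigma\le n$. There are $c>0$ and a nonempty open set $O$ with the following property. For every method there are a convex $f$ and an oracle such that $O\subseteq\Omega$ and, for almost every $v\in O$, the defect is $\sigma$, $\dim\partial f(x_v)=m$, and almost surely*
$$\liminf_{\varepsilon\to0}N(\varepsilon)/\log(1/\varepsilon)\ge c .$$

*Proof.* First take $n=1$ and $m=0$. Use (4.1) with $D(h)=h$, $\mu_\ell=\frac12$, $M_\ell=M$, and $Q_\ell=Q=4M^4$, for a large integer $M$. Now $h_\ell/h_{\ell-1}\in[\frac12,\frac32]$. The derivatives again converge uniformly, since $\sum(3/2)^\ell\rho_\ell<\infty$. The limit $\varphi$ is $C^1$, and $\varphi'$ increases by at least $2^{-\ell}\rho_{\ell+1}$ across each cell of level $\ell+1$.

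Call a level sensitive if (S2) holds. For fixed $\varphi$ and uniform $v\in(0,1)$, each subcell of $I_\ell$ has conditional probability at most $3/(2Q)$ of being $I_{\ell+1}$. By the strong law for bounded martingale differences, the insensitive levels have upper density at most $8/M$.

Let $h$ be the value of $h_{\ell-1}$ on $I_\ell$. In the argument for (4.3), the slope is now at least $h\rho_\ell/(2M)$, and the tolerance is $\frac32h\rho_{\ell+1}$. The conditional probability is thus at most $3M/Q\le1/M$. With $\nu=1/6$ and $M$ large, (4.4) remains summable. Reaching depth $J$ therefore takes at least $J/2$ queries for all large $J$.

If $J$ is sensitive and $u\notin I_J$, at least two whole cells of level $J+1$ separate $u$ from $u^*$. The error at $u$ is then at least $2^{-J}\rho_{J+1}^2=(2Q^2)^{-J}$. Every interval $[J/2,J]$ with $J$ large contains a sensitive level. This proves the linear lower bound for almost every realization of $\varphi$.

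That bound applies in particular to the algorithm of section 3. By Theorem 3.4, almost every $v\in(0,1)$ must then be irregular. Since $\varphi$ is $C^1$, this means that $(\varphi^*)''=0$ almost everywhere on $(0,1)$, for almost every realization. Fix one such realization $\tilde\varphi$.

In the general case, take
$$f(u,y,z,z')=\varphi(u)+\max_{0\le i\le m}p_i\cdot y+\sum_{l=1}^{\sigma-1}\tilde\varphi(z_l)+|z'|^2/2 .$$
Let $O$ be defined by $v_u,v_{z_l}\in(0,1)$ and $v_y\in\operatorname{int}\operatorname{conv}\{p_i\}$. The conjugate is separable, so almost everywhere on $O$ its Hessian has nullity $m+\sigma$, while $\dim\partial f(x_v)=m$. All terms except $\varphi$ are fixed. A method for $f$ therefore gives a method for $\varphi$ with no larger error, and the one-dimensional bound applies. □

## 5. Concluding remarks.

A model with $m+1$ quadratic pieces, fitted from subgradients alone, gives superlinear convergence for every convex function at almost every regular tilt. For composite functions with $m<n$, the number of calls is optimal up to a factor $1+o(1)$. When the defect is positive, the linear rate that the algorithm always guarantees cannot be improved in order.

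Several questions remain. For general convex functions with $m<n$, the best constant lies between $m+1$ and $2(m+1)$, and we have not determined it. We have proved no lower bound for $m=n$, and we have not found how the best linear rate depends on the defect. Finally, we give no bound on when the superlinear regime begins. The parameters were chosen for the asymptotic analysis, and the method has not been tested numerically.
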